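\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lexmin}{lexmin}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\title{On Feasibility of Multistage Policies Computed from Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Without relatively complete recourse, a policy computed from samples may reach a state from which it cannot continue. We ask how many samples are needed for a policy to complete a new path of $T$ stages with probability $1-\alpha$, when the data are stagewise independent. For the sample average approximation (SAA) policy the answer is exponential in $T$, even for linear programs with $21$ variables per stage, deterministic costs and random right-hand sides. The exponential growth is due to the method. For arbitrary convex constraints on a compact subset of $\bbR^n$, we construct a policy that needs only $n^3T^5/\alpha$ sample paths, up to a logarithmic factor. With polynomially many paths its cost is also nearly optimal. No Slater condition, Lipschitz constant or bound on a Vapnik--Chervonenkis dimension is required.
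\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the multistage stochastic programming problem
\begin{equation}\label{msp}
F^*:=\min\ \bbE\Big[\sum_{t=1}^T f_t(x_{t-1},x_t,\xi_t)\Big],
\end{equation}
where $T\ge2$, and each decision $x_t$ is a function of $(\xi_1,\ldots,\xi_t)$ with values in a non-empty compact convex set $\X\subseteq\bbR^n$. The initial state $x_0\in\X$ and the vector $\xi_1$ are deterministic. Constraints are expressed by letting $f_t$ take the value $+\infty$. Our only standing hypothesis is the following.

\begin{assumption}\label{as}
The random vectors $\xi_t$ are independent, with laws $P_t$. Each $f_t$ is a Borel function with values in $[0,1]\cup\{+\infty\}$, and $f_t(\cdot,\cdot,\xi)$ is convex and lower semicontinuous for every $\xi$. Moreover, $F^*<+\infty$.
\end{assumption}

The dynamic programming equations are $V_{T+1}=0$ and
\begin{equation}\label{dp}
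Q_t(x,\xi)=\min_{y\in\X}\{f_t(x,y,\xi)+V_{t+1}(y)\},\qquad V_t(x)=\bbE[Q_t(x,\xi_t)],
\end{equation}
so that $F^*=V_1(x_0)$. We do not assume relatively complete recourse, and these functions may be infinite at reachable states.

Suppose the laws are known only through independent sample paths $(\xi_2^i,\ldots,\xi_T^i)$, $i=1,\ldots,N$. The sample average approximation (SAA) method replaces $P_t$ in \eqref{dp} by the empirical law $\hat P_t$ of $\xi_t^1,\ldots,\xi_t^N$, which yields functions $\hat Q_t$ and $\hat V_t$. On a new path, an \emph{SAA policy} chooses $x_t$ to minimize $f_t(x_{t-1},\cdot,\xi_t)+\hat V_{t+1}$. If this subproblem is infeasible, that is, if $\hat Q_t(x_{t-1},\xi_t)=+\infty$, then the policy has no decision to offer and stops.

\begin{definition}[Degree of Feasibility of a Policy]
A policy $\pi$ is a sequence of Borel rules, the $t$-th of which observes $\xi_1,\ldots,\xi_t$ and either stops or returns $x_t$ with $f_t(x_{t-1},x_t,\xi_t)<+\infty$. Its degree of feasibility $d(\pi)$ is the probability that it completes all $T$ stages. Its cost $F(\pi)$ is the expected total cost, where a stopped path is charged the maximal amount $T$. When $\pi$ is computed from a sample, both quantities refer to an independent path and are functions of the sample.
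\end{definition}

The degree of feasibility of a single decision was introduced by Liu \cite{Liu}, who bounded it for functions with chain-constrained domain. Further two-stage bounds are due to Chen and Luedtke \cite{CL} and to Lam and Li \cite{LL}. For one convex decision with a deterministic objective, the scenario approach \cite{CC,CG08} shows that a sample size of order $n/\alpha$ suffices. The multistage result in \cite[section 4]{Liu} says that, from each node of the sampled tree, the constraints of the next stage are solvable for most outcomes. A new outcome, however, leads off the tree, and that result is silent about the stages that follow. It is therefore natural to ask what sample size ensures $d(\pi)\ge1-\alpha$.

We give two answers. For SAA policies, the worst-case sample size \emph{per stage} is $n^{\Theta(T)}$ in linear programs with $n\ge21$ variables and $O(n)$ constraints per stage (Theorems \ref{thm:up} and \ref{thm:low}). This is different from the familiar exponential size of the scenario tree \cite{Sh}, which occurs even when the sample size per stage is moderate. On the other hand, a modified policy needs only polynomially many paths under Assumption \ref{as} alone (Theorem \ref{thm:main}). We know of no earlier bound of this kind. The multistage guarantees of Vayanos, Kuhn and Rustem \cite{VKR} apply within a prescribed finite-dimensional family of decision rules, which need not contain a feasible policy. Maggioni, Dabbene and Pflug \cite{MDP} bound a violation probability of sampled scenario trees in minimax problems.

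Several ingredients are borrowed. Discarding sampled constraints is standard in chance-constrained programming \cite{CG11,LA}, and so is the use of Helly's theorem to find the few constraints that determine a solution \cite{CC}. Kaplan, Mansour, Stemmer and Tsfadia \cite{KMST} convexify the set of points satisfying most constraints, at the price of a factor $n+1$, in their work on private learning. Our lower bound uses the large planar shadow of the Klee--Minty cube found by G\"artner, Helbling, Ota and Takahashi \cite{GHOT}, together with the recursive subdivision of Savitch \cite{Sa}.

Section \ref{sec:saa} treats SAA policies, with the construction for the lower bound deferred to Appendix \ref{sec:app}. Section \ref{sec:cvx} defines and analyzes the modified policy, and can be read independently.

We write $[k]=\{1,\ldots,k\}$, $u_+=\max\{u,0\}$, and $\dom g=\{x\in\X:g(x)<+\infty\}$. The largest convex minorant of $g$ on $\X$ is $\conv g$. The lexicographically smallest point of a non-empty compact set $C$ is $\lexmin C$. Lower semicontinuous is abbreviated to lsc.

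\section{The SAA policy}\label{sec:saa}

We say that the constraints are \emph{linear} if $\X$ is a polytope and
\begin{equation}\label{lin}
f_t(x,y,\xi)<+\infty\iff A_ty+B_tx\le b_t(\xi),
\end{equation}
where $A_t,B_t$ are deterministic matrices with $m\ge2$ rows, and the inequalities include those describing $y\in\X$. This is the model of \cite[section 4]{Liu} in inequality form, with bounded decisions.

\subsection{An upper bound}

The functions $\hat Q_t(\cdot,\xi)$ have chain-constrained domain in the sense of \cite{Liu}, but the bound on its order is doubly exponential.

\begin{lemma}\label{lem:fm}
Under \eqref{lin}, $\dom\hat Q_t(\cdot,\xi)=\{x\in\X:G_tx\le g_t(\xi)\}$, where $G_t$ is a deterministic matrix with $M_t\le m^{(n+2)^{T-t+1}}$ rows, and the function $g_t$ depends only on the samples of stages after $t$.
\end{lemma}

\begin{proof}
We argue backward from $M_{T+1}=0$. We have $\dom\hat V_{t+1}=\{y\in\X:G_{t+1}y\le\hat g\}$, where $\hat g$ is the componentwise minimum of the vectors $g_{t+1}(\xi_{t+1}^i)$. Thus $\hat Q_t(x,\xi)$ is finite exactly when the system $A_ty\le b_t(\xi)-B_tx$, $G_{t+1}y\le\hat g$ is solvable. By Farkas' lemma, this amounts to one inequality in $x$ for each extreme ray of the cone of nonnegative multipliers that eliminate $y$. Such a ray is determined by its support, which has at most $n+1$ elements. Hence $M_t\le(m+M_{t+1})^{n+1}$, and $m+M_t\le(m+M_{t+1})^{n+2}$.
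\end{proof}

\begin{theorem}\label{thm:up}
There is an absolute constant $C$ with the following property. If the constraints are linear, $\alpha,\beta\in(0,1)$, and
\[
N\ge\frac{CT}{\alpha}\Big((n+2)^T\ln m\,\ln\frac{2T}{\alpha}+\ln\frac{T}{\beta}\Big),
\]
then with probability at least $1-\beta$ every SAA policy $\hat\pi$ satisfies $d(\hat\pi)\ge1-\alpha$.
\end{theorem}

\begin{proof}
We use the following form of the $\epsilon$-net theorem \cite[Theorem 3.2]{LL}. Suppose the sets $H_x=\{\xi:G_tx\le g_t(\xi)\}$, together with the whole space, form a class of Vapnik--Chervonenkis dimension $D$. If $N\ge\frac4\epsilon(D\log_2\frac{12}\epsilon+\log_2\frac2{\beta'})$, then with probability at least $1-\beta'$ every $H_x$ containing $\xi_t^1,\ldots,\xi_t^N$ has $P_t(H_x)\ge1-\epsilon$.

On $D$ given outcomes, membership in $H_x$ is determined by the position of $x$ relative to $DM_t$ closed half spaces of $\bbR^n$. Hence $2^D\le(DM_t+1)^n+1$, which gives $D=O((n+2)^T\ln m)$ for $t\ge2$. Apply the quoted result at each stage $t\ge2$, conditionally on the later samples, with $\epsilon=\alpha/T$ and $\beta'=\beta/T$. A policy that reaches stage $t$ has $x_{t-1}\in\dom\hat V_t$, so it stops there with conditional probability at most $\alpha/T$. Almost surely it does not stop at stage $1$, since a feasible policy of \eqref{msp} is almost surely feasible on every path of the sampled tree.
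\end{proof}

\subsection{Exponential sample size}

One might expect the factor $(n+2)^T$ to be an artifact of eliminating variables. The next theorem, proved in Appendix \ref{sec:app}, shows that it is not. There is a stage with exponentially many outcomes at which the SAA policy survives only the outcomes it has already seen, apart from one harmless outcome.

\begin{theorem}\label{thm:low}
Let $k\ge2$ and $h\ge1$ be integers, and put $n=7(k+1)$, $L=k^h$ and $\tau=h+2$. Let $\xi_\tau$ have any distribution on $\{0,1,\ldots,L\}$, and let the other $\xi_t$, $t\ge2$, be uniform on $[k]$.
\begin{enumerate}
\item[(a)] There is a problem with $T=2h+2$ stages and $O(k)$ linear constraints per stage, satisfying Assumption \ref{as}, such that with probability at least $1-2hke^{-N/k}$ every SAA policy satisfies
\begin{equation}\label{mass}
d(\hat\pi)=P_\tau\big(\{0,\xi_\tau^1,\ldots,\xi_\tau^N\}\big).
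\end{equation}
Its objective is a deterministic linear function of $x_1$. The matrix entries belong to a fixed finite set of rationals, and the right-hand sides are integers of absolute value at most $2L^2$.
\item[(b)] If the last stage may have general convex constraints, then \eqref{mass} holds with the same probability for a problem with $T=h+2$. In that event, the policy stops only when the last stage has no feasible decision at all.
\end{enumerate}
\end{theorem}

In particular, $d(\hat\pi)\le N/k^h$ in \eqref{mass} when $\xi_\tau$ is uniform on $[L]$.

\begin{corollary}
Let $\alpha\in(0,1/2]$ and $k\ln(8hk)\le N\le k^h/(16\alpha)$. For a suitable law $P_\tau$, in both problems of Theorem \ref{thm:low}, $\bbP\{d(\hat\pi)<1-\alpha\}\ge1/2$.
\end{corollary}

\begin{proof}
Give mass $2\alpha/L$ to each element of $[L]$, and let $S$ be the set of sampled nonzero outcomes. Then $\bbE|S|\le2\alpha N\le L/8$, so $|S|<L/2$ with probability at least $3/4$. Also with probability at least $3/4$, \eqref{mass} holds and gives $d(\hat\pi)=1-2\alpha(1-|S|/L)$.
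\end{proof}

Thus linear programs with $21$ variables per stage can require on the order of $2^{T/2}/\alpha$ samples per stage. With $n=7(k+1)$ variables, the requirement is of order $(n/7-1)^{T/2-1}/\alpha$ at least.

\begin{remark}
In problem (a), on the event of the theorem, the one-step degree of feasibility of \cite[Definition 4.1]{Liu} equals $1$ at every node of the sampled tree. Indeed, all outcomes of the stages $t\ne\tau$ have been sampled, and the constraints of stage $\tau$ alone are always solvable. The one-step quantity therefore gives no warning of the failure.
\end{remark}

\begin{remark}
When the policy stops in problem (a), the true value $Q_\tau(x_{\tau-1},\xi_\tau)$ is $+\infty$ as well, so no continuation is almost surely feasible. We do not claim that every continuation fails on most paths. In problem (b) no continuation exists. Both statements concern exact feasibility, and the distance to the feasible set can be extremely small.
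\end{remark}

\section{The convex case}\label{sec:cvx}

In this section only Assumption \ref{as} is in force. The domains need not be chain-constrained, and the Vapnik--Chervonenkis dimension used above may be infinite. We change the SAA method in two ways. First, the worst outcomes are discarded at every state, and convexity is restored by taking an envelope. The resulting functions can be estimated at any \emph{fixed} point. Second, each decision is made against $n+2$ independent estimates. One of them turns out to be redundant, and so it can be used to validate the chosen point.

\subsection{Trimmed cost-to-go functions}

\begin{definition}
For a probability measure $\mu$, a level $s\ge0$, and a measurable function $Z$ with values in $[0,+\infty]$, the trimmed mean of $Z$ is
\[
\rho_\mu^s(Z):=\int_0^\infty\big(\sqrt{\mu\{Z>c\}}-s\big)_+^2\,dc.
\]
\end{definition}

For $s=0$ this is the expectation. For $s>0$ it ignores the largest values of $Z$, up to mass $s^2$. We need three properties.
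\begin{enumerate}
\item[(R1)] If $Z\le Z'+\eta$ $\mu$-almost surely, with $\eta\ge0$, then $\rho_\mu^s(Z)\le\rho_\mu^s(Z')+\eta$.
\item[(R2)] If $\sqrt{\mu\{Z>c\}}\le\sqrt{\nu\{Z>c\}}+\delta$ for all $c$, then $\rho_\mu^{s+\delta}(Z)\le\rho_\nu^s(Z)$.
\item[(R3)] Let $Z$ take values in $[0,B]\cup\{+\infty\}$. Then $\rho_\mu^s(Z)\le B$ if $\mu\{Z=+\infty\}\le s^2$, and $\rho_\mu^s(Z)=+\infty$ otherwise. Also, $\int\min\{Z,B\}\,d\mu\le\rho_\mu^s(Z)+2sB$.
\end{enumerate}
The last inequality follows from $u\le(\sqrt u-s)_+^2+2s$ for $u\in[0,1]$. The other statements are immediate from the definition.

The trimmed cost-to-go functions are given by $V_{T+1}^s=0$ and
\begin{equation}\label{tdp}
\begin{split}
Q_t^s(x,\xi)&=\min_{y\in\X}\{f_t(x,y,\xi)+V_{t+1}^s(y)\},\\
V_t^s&=\conv\big[x\mapsto\rho_{P_t}^s(Q_t^s(x,\cdot))\big].
\end{split}
\end{equation}
Note that $V_t^0=V_t$. The same recursion with $\hat P_t$ in place of $P_t$ defines $\hat Q_t^s$ and $\hat V_t^s$, and the next lemma applies to them as well.

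\begin{lemma}\label{lem:step}
The functions $Q_t^s(\cdot,\xi)$ and $V_t^s$ are convex and lsc, with values in $[0,T-t+1]\cup\{+\infty\}$. Suppose $V_t^s(x)<+\infty$. Then $x$ is a convex combination $\sum_j\lambda_jx^j$ of at most $n+1$ points of $\X$, with $\lambda_j>0$, such that
\begin{equation}\label{car}
V_t^s(x)=\sum_j\lambda_j\,\rho_{P_t}^s(Q_t^s(x^j,\cdot)).
\end{equation}
Moreover,
\begin{align}
\bbP\{Q_t^s(x,\xi_t)=+\infty\}&\le(n+1)s^2,\label{step1}\\
\bbE\min\{Q_t^s(x,\xi_t),T\}&\le V_t^s(x)+2sT+(n+1)s^2T.\label{step2}
\end{align}
\end{lemma}

\begin{proof}
We use backward induction. Minimization over the compact convex set $\X$ preserves convexity and lower semicontinuity. By two applications of Fatou's lemma, $\varphi(x):=\rho_{P_t}^s(Q_t^s(x,\cdot))$ is lsc, and by (R3) it has the stated range. By Carath\'eodory's theorem \cite[Corollary 17.1.5]{Ro}, $\conv\varphi(x)$ is the infimum of $\sum_j\lambda_j\varphi(x^j)$ over representations of $x$ by $n+1$ points. With the convention $0\cdot\infty=0$, this sum is lsc on the compact set of all weights and points. So the infimum is attained and is lsc in $x$.

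Put $Z_j=Q_t^s(x^j,\xi_t)$. By (R3), the event $E$ that some $Z_j$ is infinite has probability at most $(n+1)s^2$. Convexity gives $Q_t^s(x,\xi_t)\le\sum_j\lambda_jZ_j$, which proves \eqref{step1}. It also gives
\[
\min\{Q_t^s(x,\xi_t),T\}\le\sum_j\lambda_j\min\{Z_j,T\}+T\mathbf 1_E,
\]
and \eqref{step2} follows from (R3).
\end{proof}

\begin{remark}
The projection of a Borel set with compact sections is Borel \cite[Theorem 18.18]{Ke}. Every minimum used here is that of a Borel function which is lsc in a variable ranging over a compact set. Hence the functions above, and the lexicographic minima below, are jointly Borel in their arguments and the sample.
\end{remark}

\subsection{Comparison at a fixed point}

We first record two standard facts from convex analysis, and a deviation bound for the chain of sets $\{Z>c\}$.

\begin{lemma}\label{lem:cvx}
\begin{enumerate}
\item[(i)] If finitely many compact convex subsets of $\bbR^r$ have a non-empty intersection, then some non-empty subfamily of at most $r$ of them has an intersection with the same lexicographic minimum.
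\item[(ii)] Let $g,V:\X\to[0,+\infty]$ be convex and lsc, with $g+V>\gamma$ on $\X$. Then there is an affine function $\ell\le V$ with $g+\ell>\gamma$ on $\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Adjoin the convex set of points lexicographically smaller than the minimum. The enlarged family has empty intersection, so by Helly's theorem at most $r+1$ of its members do. The adjoined set must be one of them.

(ii) We may assume $g\not\equiv+\infty$. Since $V$ is the supremum of its affine minorants $\ell$, the relatively open sets $\{g+\ell>\gamma\}$ cover $\X$. Take a finite subcover, given by $\ell_1,\ldots,\ell_r$. Then $\gamma':=\min_\X(g+\max_i\ell_i)>\gamma$. The convex set
\[
\{v\in\bbR^r:\text{for some }y\in\X,\ v_i\ge g(y)+\ell_i(y)\text{ for all }i\}
\]
is disjoint from $(-\infty,\gamma')^r$. A separating hyperplane yields a convex combination $\ell$ of the $\ell_i$ with $g+\ell\ge\gamma'$.
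\end{proof}

\begin{lemma}\label{lem:dev}
Let $\hat P$ be the empirical law of $N$ independent draws from $P$, let $Z$ be a fixed measurable function with values in $[0,+\infty]$, and let $\epsilon>0$. With probability at least $1-Ne^{-N\epsilon^2}$,
\[
\sqrt{\hat P\{Z>c\}}\le\sqrt{P\{Z>c\}}+\epsilon\qquad\text{for all }c.
\]
The same holds with $P$ and $\hat P$ interchanged.
\end{lemma}

\begin{proof}
By the quantile transform, we may write $\hat P\{Z>c\}=H(P\{Z>c\})$, where $H(p)$ is the fraction of $N$ independent uniform variables that are smaller than $p$. The function $H$ is nondecreasing. If the first assertion fails, then for some $i\in[N]$ with $\sqrt{i/N}>\epsilon$ we have $H(p)\ge i/N$ at $p=(\sqrt{i/N}-\epsilon)^2$. If the second fails, then for some $0\le i<N$ we have $H(p)\le i/N$ at $p=(\sqrt{i/N}+\epsilon)^2<1$. By the Chernoff bound, each such event has probability at most $\exp(-N\,\mathrm{kl}(i/N,p))$, where $\mathrm{kl}$ is the relative entropy of Bernoulli laws. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(i/N,p)\ge(\sqrt{i/N}-\sqrt p)^2=\epsilon^2$.
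\end{proof}

The next theorem is the central estimate. Its prefactor is exponential in $nT$, and this costs only a factor of order $nT\ln(TN)$ in the sample size.

\begin{theorem}\label{thm:cmp}
Let $\delta\ge2\sqrt{n/N}$ and $\vartheta:=2(2TN)^{7n(T-1)}e^{-N\delta^2/4}$. For every $2\le t\le T$, $s\ge0$ and $x\in\X$,
\begin{align}
\bbP\big\{\hat V_t^{s+\delta}(x)>V_t^s(x)\big\}&\le\vartheta,\label{cmp1}\\
\bbP\big\{V_t^{s+\delta}(x)>\hat V_t^s(x)+\tfrac1{TN}\big\}&\le\vartheta.\label{cmp2}
\end{align}
\end{theorem}

\begin{proof}
Put $K=(2TN)^{7n}$, $\vartheta_{T+1}=0$ and $\vartheta_t=K(e^{-N\delta^2/4}+\vartheta_{t+1})$. Then $\vartheta_t\le\vartheta$ for $t\ge2$. Both parts are proved by backward induction from the trivial case $t=T+1$. In both, we use that the empirical functions of stage $t+1$ are independent of $\xi_t^1,\ldots,\xi_t^N$.

\emph{Proof of \eqref{cmp1}, with the bound $\vartheta_t$.} We may assume $V_t^s(x)<+\infty$ and take the points $x^j$ from \eqref{car}. Condition on the sample of stage $t$, and let $y^{ij}$ attain the minimum defining $Q_t^s(x^j,\xi_t^i)$. The induction hypothesis at these points shows that, outside an event of probability $(n+1)N\vartheta_{t+1}$,
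\[
\hat Q_t^{s+\delta}(x^j,\xi_t^i)\le Q_t^s(x^j,\xi_t^i)\qquad\text{for all }i,j.
\]
By Lemma \ref{lem:dev} and (R2), outside an event of probability $(n+1)Ne^{-N\delta^2}$,
\[
\rho_{\hat P_t}^{s+\delta}(Q_t^s(x^j,\cdot))\le\rho_{P_t}^s(Q_t^s(x^j,\cdot))\qquad\text{for all }j.
\]
When both hold, (R1) gives $\hat V_t^{s+\delta}(x)\le\sum_j\lambda_j\rho_{\hat P_t}^{s+\delta}(\hat Q_t^{s+\delta}(x^j,\cdot))\le V_t^s(x)$. The two exceptional probabilities add up to at most $\vartheta_t$.

\emph{Proof of \eqref{cmp2}.} Put $\sigma=s+\delta$, $\eta=1/(2T^2N)$ and $\eta_t=2(T-t+1)\eta\le1/(TN)$. We prove that for every fixed affine function $\ell\le V_t^\sigma$,
\begin{equation}\label{aff}
\bbP\{\ell\le\hat V_t^s+\eta_t\text{ on }\X\}\ge1-\vartheta_t.
\end{equation}
This implies \eqref{cmp2}: choose affine minorants with $\ell_r(x)\uparrow V_t^\sigma(x)$, and observe that the events $\{\ell_r(x)>\hat V_t^s(x)+1/(TN)\}$ increase to the event in \eqref{cmp2}.

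Let $\Gamma$ be the set of multiples of $\eta$ in $[0,T+1]$. For $\gamma\in\Gamma$ and $i\in[N]$, define compact convex sets
\begin{align*}
C_{0,\gamma}=\hat C_{0,\gamma}&=\{x\in\X:\ell(x)\ge\gamma\},\\
C_{i,\gamma}&=\{x\in\X:Q_t^\sigma(x,\xi_t^i)\le\gamma\},\\
\hat C_{i,\gamma}&=\{x\in\X:\hat Q_t^s(x,\xi_t^i)+\eta_{t+1}\le\gamma\}.
\end{align*}
The number of labels $(i,\gamma)$ is $(N+1)|\Gamma|\le(2TN)^3$. For a non-empty set $I$ of labels, let $C_I$ and $\hat C_I$ denote the corresponding intersections. Consider two events:
\begin{enumerate}
\item[(E1)] whenever $|I|\le n$ and $C_I\ne\varnothing$, the point $z=\lexmin C_I$ satisfies
\[
\rho_{P_t}^\sigma(Q_t^\sigma(z,\cdot))\le\rho_{\hat P_t}^s(Q_t^\sigma(z,\cdot));
\]
\item[(E2)] whenever $|I|\le n+1$ and $C_I=\varnothing$, we also have $\hat C_I=\varnothing$.
\end{enumerate}

To bound the probability of (E1), fix $I$. The point $z$ depends on at most $n$ of the vectors $\xi_t^i$. Replacing those by independent copies gives an empirical law $\tilde P$ of $N$ draws that are independent of $z$, and $\tilde P\le\hat P_t+n/N$ on every set. Apply Lemma \ref{lem:dev} conditionally on $z$, with $\epsilon=\delta/2$ and $Z=Q_t^\sigma(z,\cdot)$. Outside an event of probability $Ne^{-N\delta^2/4}$, for all $c$,
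\[
\sqrt{P_t\{Z>c\}}\le\sqrt{\tilde P\{Z>c\}}+\delta/2\le\sqrt{\hat P_t\{Z>c\}}+\delta.
\]
By (R2) and a union bound, (E1) fails with probability at most $(2TN)^{3n}Ne^{-N\delta^2/4}\le Ke^{-N\delta^2/4}$.

For (E2), condition on the sample of stage $t$, and fix $I$ with $|I|\le n+1$ and $C_I=\varnothing$. We enlarge the sets $C_{i,\gamma}$ with $(i,\gamma)\in I$ and $i\ge1$, one at a time, keeping the intersection empty. When it is the turn of $C_{i,\gamma}$, let $D$ be the intersection of $\X$ with the current versions of the other sets, and let
\[
g(y)=\min_{x\in D}f_t(x,y,\xi_t^i),
\]
with $g\equiv+\infty$ if $D$ is empty. This function is convex and lsc, and $D\cap C_{i,\gamma}=\varnothing$ means that $g+V_{t+1}^\sigma>\gamma$. Lemma \ref{lem:cvx}(ii) gives an affine $\ell'\le V_{t+1}^\sigma$ with $g+\ell'>\gamma$. Replace $C_{i,\gamma}$ by the compact convex set
\[
C'_{i,\gamma}=\Big\{x\in\X:\min_{y\in\X}\{f_t(x,y,\xi_t^i)+\ell'(y)\}\le\gamma\Big\},
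\]
which is still disjoint from $D$.

This procedure selects at most $n+1$ affine minorants $\ell'$ without using the later samples. If each satisfies $\ell'\le\hat V_{t+1}^s+\eta_{t+1}$, then $\hat C_{i,\gamma}\subseteq C'_{i,\gamma}$ for each enlarged set, and so $\hat C_I=\varnothing$. By the induction hypothesis and a union bound, (E2) fails with probability at most $(n+1)(2TN)^{3n+3}\vartheta_{t+1}\le K\vartheta_{t+1}$.

It remains to show that (E1) and (E2) imply the event in \eqref{aff}. Since $\ell$ is affine, it is enough to prove $\ell(x)\le r+\eta_t$ for every $x\in\X$, where $r=\rho_{\hat P_t}^s(\hat Q_t^s(x,\cdot))$. Suppose this fails at some $x$. Then $r$ is finite, so $r\le T$, and we can pick $\gamma_0\in\Gamma$ with
\[
r+\eta_t-\eta<\gamma_0\le r+\eta_t.
\]
For each $i$ with $\hat Q_t^s(x,\xi_t^i)<+\infty$, let $\gamma_i$ be $\hat Q_t^s(x,\xi_t^i)+\eta_{t+1}$ rounded up to $\Gamma$. Let $I$ consist of $(0,\gamma_0)$ and these labels $(i,\gamma_i)$. Then $x\in\hat C_I$, so $C_I\ne\varnothing$ by (E2) and Helly's theorem. By Lemma \ref{lem:cvx}(i), the point $z=\lexmin C_I$ is one of those in (E1). It satisfies $Q_t^\sigma(z,\xi_t^i)\le\hat Q_t^s(x,\xi_t^i)+\eta_{t+1}+\eta$ for all $i\in[N]$. Using (R1) in the last inequality, we get
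\[
\gamma_0\le\ell(z)\le\rho_{P_t}^\sigma(Q_t^\sigma(z,\cdot))\le\rho_{\hat P_t}^s(Q_t^\sigma(z,\cdot))\le r+\eta_{t+1}+\eta=r+\eta_t-\eta.
\]
This contradicts the choice of $\gamma_0$.
\end{proof}

\subsection{Polynomial sample size}

Fix a batch size $N$ and $\beta\in(0,1)$, and set
\begin{equation}\label{delta}
\delta:=2\sqrt{\frac{7nT\ln(2TN)+\ln(1/\beta)}{N}}.
\end{equation}

\begin{definition}[Trimmed Policy]
Draw $(n+2)(T-1)$ independent batches of $N$ sample paths, indexed by $t\in[T-1]$ and $j\in[n+2]$. Let $W_{t,j}$ be the function $\hat V_{t+1}^{(2t-1)\delta}$ computed from batch $(t,j)$, and let $W_{T,j}=0$. At stage $t$ the trimmed policy returns the lexicographically smallest minimizer over $\X$ of
\[
y\mapsto f_t(x_{t-1},y,\xi_t)+\max_{j\in[n+2]}W_{t,j}(y).
\]
It stops if the minimum is $+\infty$.
\end{definition}

The constraints of the current stage are enforced exactly. Only the sampled constraints of future stages are relaxed, by an amount that grows along the path.

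\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, with probability at least $1-\beta$, the trimmed policy $\pi$ satisfies
\[
d(\pi)\ge1-3nT^3\delta^2\qquad\text{and}\qquad F(\pi)\le F^*+2T^3\delta+6nT^4\delta^2.
\]
\end{theorem}

\begin{proof}
Put $s_t=2t\delta$. With the choice \eqref{delta}, Theorem \ref{thm:cmp} applies with $\vartheta=2\beta(2TN)^{-7n}$. Call stage $t$ \emph{faulty} if the policy reaches it, $Q_t^{s_{t-1}}(x_{t-1},\xi_t)<+\infty$, and the policy does not return a point $x_t$ with
\begin{equation}\label{good}
f_t(x_{t-1},x_t,\xi_t)+V_{t+1}^{s_t}(x_t)\le Q_t^{s_{t-1}}(x_{t-1},\xi_t)+\frac1{TN}.
\end{equation}
Stage $T$ is never faulty. We claim that a stage $t<T$ is faulty with probability at most $2(n+2)\vartheta$, over the batches and the new path together.

Condition on the new path and on the batches of the earlier stages. This fixes $g:=f_t(x_{t-1},\cdot,\xi_t)$ and leaves the $n+2$ batches of stage $t$ independent. Let $y^*$ minimize $g+V_{t+1}^{s_{t-1}}$, and assume that the minimum $q=Q_t^{s_{t-1}}(x_{t-1},\xi_t)$ is finite. For $j\in[n+2]$, let $y^j$ be the lexicographically smallest minimizer of $g+\max_{i\ne j}W_{t,i}$. This point is independent of batch $(t,j)$. By Theorem \ref{thm:cmp}, outside an event of probability $2(n+2)\vartheta$, we have for all $j$
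\begin{equation}\label{both}
W_{t,j}(y^*)\le V_{t+1}^{s_{t-1}}(y^*),\qquad V_{t+1}^{s_t}(y^j)\le W_{t,j}(y^j)+\frac1{TN}.
\end{equation}
The first inequality shows that $v:=\min(g+\max_jW_{t,j})\le q\le T$, so the policy does not stop. The pair $(v,x_t)$ is the lexicographic minimum of the intersection of the $n+2$ compact convex sets
\[
\{(v',y)\in\bbR\times\X:g(y)+W_{t,j}(y)\le v'\le T\}\subseteq\bbR^{n+1}.
\]
By Lemma \ref{lem:cvx}(i), one of these sets can be removed without changing the minimum. Hence $x_t=y^j$ for some $j$, and the second inequality in \eqref{both} gives \eqref{good}. The claim follows.

Some stage is therefore faulty with probability at most $2T(n+2)\vartheta\le\beta/N$. By Markov's inequality, with probability at least $1-\beta$ the batches are such that a new path has a faulty stage with probability at most $1/N$. Fix such batches. From now on, probabilities refer to the new path only.

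Let $E_t$ be the event that at every stage $r\le t$ the value $Q_r^{s_{r-1}}(x_{r-1},\xi_r)$ is finite and the policy returns a point satisfying \eqref{good}. This event is determined by $\xi_1,\ldots,\xi_t$. On it, $V_{t+1}^{s_t}(x_t)<+\infty$. The latter also holds for the sure event $E_0$, because $V_1^0(x_0)=F^*$. Note that
\[
\sum_{t=1}^Ts_{t-1}\le T^2\delta,\qquad(n+1)\sum_{t=1}^Ts_{t-1}^2\le\tfrac83nT^3\delta^2,\qquad\frac1N\le\tfrac13nT^3\delta^2.
\]
Since $\xi_t$ is independent of the past, \eqref{step1} gives
\[
1-d(\pi)\le\bbP(E_T^c)\le\frac1N+(n+1)\sum_{t=1}^Ts_{t-1}^2\le3nT^3\delta^2.
\]

For the cost, let $c_t$ be the total cost of the first $t$ stages. Let $Y_t=c_t+V_{t+1}^{s_t}(x_t)$ on $E_t$, and $Y_t=0$ elsewhere. By \eqref{good}, on $E_{t-1}$ we have
\[
Y_t\le c_{t-1}+\min\{Q_t^{s_{t-1}}(x_{t-1},\xi_t),T\}+\frac1{TN}.
\]
Thus \eqref{step2} yields $\bbE Y_t\le\bbE Y_{t-1}+2Ts_{t-1}+(n+1)Ts_{t-1}^2+1/(TN)$. Summing from $Y_0=F^*$, we obtain $\bbE Y_T\le F^*+2T^3\delta+3nT^4\delta^2$. Finally, $F(\pi)\le\bbE Y_T+T\,\bbP(E_T^c)$.
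\end{proof}

\begin{corollary}\label{cor:main}
Let $\alpha,\beta,\epsilon\in(0,1)$. For every problem satisfying Assumption \ref{as}, a total of
\[
O\Big(\frac{n^3T^5}{\alpha}\ln\frac{nT}{\alpha\beta}\Big)
\]
sample paths suffices to obtain $d(\pi)\ge1-\alpha$ with probability at least $1-\beta$. To obtain in addition $F(\pi)\le F^*+\epsilon T$, it suffices to use
\[
O\Big(\Big(\frac{n^3T^5}{\min\{\alpha,\epsilon\}}+\frac{n^2T^6}{\epsilon^2}\Big)\ln\frac{nT}{\alpha\beta\epsilon}\Big)
\]
paths. The implied constants are absolute.
\end{corollary}

\begin{proof}
The policy uses $(n+2)(T-1)N$ paths. Choose $N$ in \eqref{delta} so that $\delta^2\le\alpha/(3nT^3)$. For the second statement, require also $\delta\le\epsilon/(4T^2)$ and $\delta^2\le\epsilon/(12nT^3)$.
\end{proof}

Corollary \ref{cor:main} covers both problems of Theorem \ref{thm:low}. The next example shows that every method must pay at least a linear factor in each of $n$, $T$ and $1/\alpha$.

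\begin{example}
Consider any method that uses $N\ge n/2$ paths in total. Let $\X=[0,1]^n$, and let $\theta_{t,i}$, for $t\in[T-1]$ and $i\in[n]$, be independent fair bits hidden from the method. For each $i\in[n]$, with probability $1/(2N)$ the outcome $\xi_{t+1}$ is $(i,\theta_{t,i})$ and requires the $i$-th coordinate of $x_t$ to equal $\theta_{t,i}$. Otherwise it imposes nothing.

Independently for each $t$, the new path presents an index not seen in the sample with probability $\frac n{2N}(1-\frac1{2N})^N\ge\frac n{4N}$. The corresponding bit is independent of all information available when $x_t$ is chosen, so the policy then survives with conditional probability at most $1/2$. Hence, for some choice of the bits,
\[
\bbE\,d(\pi)\le\Big(1-\frac n{8N}\Big)^{T-1}.
\]
For $\alpha\le1/2$, the guarantee $\bbE\,d(\pi)\ge1-\alpha$ thus requires $N\ge n(T-1)/(16\alpha)$.
\end{example}

\section{Conclusions}

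One-step feasibility at the nodes of a sampled tree does not carry over to whole paths: the SAA policy can need exponentially many samples per stage, even in fixed dimension. Trimming the sampled future and deciding against $n+2$ independent estimates reduces the requirement to a polynomial, for every stagewise independent convex problem satisfying Assumption \ref{as}. These are statements about sample size, and we make no claim that the envelopes in \eqref{tdp} can be computed efficiently. The optimal sample size lies between $nT/\alpha$ and $n^3T^5/\alpha$, up to constant and logarithmic factors, and its exact order remains open.

\appendix
\section{Proof of the Lower Bound}\label{sec:app}

The program has two halves. The first forces the optimal first-stage decision to encode the set of sampled outcomes of $\xi_\tau$ in a single point of the plane. The second checks whether the new outcome belongs to the encoded set.

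\subsection{Encoding a set by a point}

For points $p=(u,w)$ and $p'=(u',w')$ of $\bbR^2$, put
\[
a(p,p')=u-u'/4,\qquad b(p,p')=1-u-u'/4.
\]
Call $(p,p')$ a \emph{link} if $a(p,p')\ge0$, $b(p,p')\ge0$ and $w=(3u'+w')/16$. A \emph{ladder} is a sequence $p_0,\ldots,p_L$ with $p_L=0$ in which each $(p_{j-1},p_j)$ is a link. Write $p_j=(u_j,w_j)$, $a_j=a(p_{j-1},p_j)$ and $b_j=b(p_{j-1},p_j)$. Backward induction gives $p_j\in[0,1]^2$, so
\begin{equation}\label{ab}
a_j+b_j=1-u_j/2\in[1/2,1].
\end{equation}
For $S\subseteq[L]$, let $p^S$ be the unique ladder with $b_j=0$ for $j\in S$ and $a_j=0$ for $j\notin S$. The ladders form a Klee--Minty cube with vertices $p^S$. Part (i) of the next lemma is a version of the shadow property in \cite{GHOT}.

\begin{lemma}\label{lem:lad}
\begin{enumerate}
\item[(i)] The only ladder starting at $p_0^S$ is $p^S$.
\item[(ii)] Among ladders with $b_j=0$ for all $j\in S$, the sum $\sum_ja_j$ is minimized by $p^S$ alone.
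\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Delta(u,w)=u(1-u)-w$. Expanding $a_jb_j$ shows that $\Delta(p_{j-1})=a_jb_j+\Delta(p_j)/16$, and so
\[
\Delta(p_0)=\sum_{j=1}^L16^{1-j}a_jb_j.
\]
This vanishes for $p^S$. Any ladder with the same starting point therefore has $a_jb_j=0$ for all $j$. Then either $u_{j-1}\le1/4$ and $u_j=4u_{j-1}$, or $u_{j-1}\ge3/4$ and $u_j=4(1-u_{j-1})$. So $u_0$ determines all the $u_j$, and these determine the $w_j$.

(ii) For such a ladder, let $e_j=|u_j-u_j^S|$ and $A=\sum_{j\notin S}a_j$. We have $e_L=0$ and $e_{j-1}\le e_j/4+a_j\mathbf 1\{j\notin S\}$. Summing gives $\sum_je_j\le4A/3$. For $j\in S$, \eqref{ab} gives $a_j-a_j^S\ge-e_j/2$. Hence $\sum_ja_j-\sum_ja_j^S\ge A/3$, and $A=0$ only for $p^S$.
\end{proof}

\subsection{Checking a long sequence in few stages}

Let $\Z=[-L^2,L^2]^7$ and $\X=\Z^{k+1}$. A decision is a list $x=(z^0,\ldots,z^k)$ of points of $\Z$. We call $(z^0,z^k)$ its \emph{ends} and $(z^{i-1},z^i)$ its $i$-th \emph{piece}. A \emph{splitting stage} has zero cost, has $\xi_t$ uniform on $[k]$, and has the constraints
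\begin{equation}\label{split}
\big\|(z_t^0,z_t^k)-(z_{t-1}^{i-1},z_{t-1}^i)\big\|_\infty\le2L^2\,\mathbf 1\{i\ne\xi_t\},\qquad i\in[k].
\end{equation}
These are $O(k)$ linear inequalities with a random right-hand side. Those with $i\ne\xi_t$ hold throughout $\X$. So \eqref{split} says exactly that the ends of $x_t$ are the $\xi_t$-th piece of $x_{t-1}$.

For $R\subseteq\Z\times\Z$, an \emph{$R$-walk} of length $l$ is a sequence $z_0,\ldots,z_l$ with all consecutive pairs in $R$. It \emph{joins} the pair $(z_0,z_l)$.

\begin{lemma}\label{lem:walk}
Let $t+1,\ldots,t+h$ be splitting stages whose samples each contain all $k$ outcomes. Suppose that all remaining requirements on these stages, including $x_{t+h}\in\dom\hat V_{t+h+1}$, amount to the ends of $x_{t+h}$ lying in $R$. Then for $r\in[h]$, we have $\hat V_{t+r}(x)<+\infty$ if and only if every piece of $x$ is joined by an $R$-walk of length $k^{h-r}$.
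\end{lemma}

\begin{proof}
For $r=h$ this is the hypothesis. For $r<h$, $\hat V_{t+r}(x)$ is finite exactly when every piece of $x$ forms the ends of some list in $\dom\hat V_{t+r+1}$. By backward induction, this means that every piece is joined by a concatenation of $k$ walks of length $k^{h-r-1}$.
\end{proof}

\subsection{The program}

For $\kappa\in\bbR^2$, let $\kappa^+=(\kappa_1+1,\ \kappa_2+2\kappa_1+1)$. This affine map sends $(j,j^2)$ to $(j+1,(j+1)^2)$, and serves as a counter. Let $T=2h+2$. All stages other than $1$ and $\tau=h+2$ are splitting stages.

In stages $1,\ldots,h+1$, write a point of $\Z$ as $z=(p,\bar p,\kappa,c)$, with $p,\bar p,\kappa\in\bbR^2$. Let $R_1$ consist of the pairs $(z,z')$ such that
\[
(p,p')\text{ is a link},\qquad\bar p'=\bar p,\qquad\kappa'=\kappa^+,\qquad c=c'+a(p,p').
\]
Stage $1$ requires that $z_1^0$ have $\bar p=p$, $\kappa=0$ and $0\le c\le L$, and that $z_1^k$ have $p=0$ and $c=0$. Its cost is the $c$-coordinate of $z_1^0$ divided by $L$. No other stage has a cost. Stage $h+1$ requires, in addition to \eqref{split}, that the ends of $x_{h+1}$ lie in $R_1$.

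In stages $\tau,\ldots,T$, write a point of $\Z$ as $z=(p,\kappa,\nu,\bar b)$, with $p,\kappa,\nu\in\bbR^2$. Let $R_2$ consist of the pairs $(z,z')$ such that $(p,p')$ is a link and
\[
\kappa'=\kappa^+,\quad\nu'=\nu^+,\quad\bar b'=\bar b,\quad b(p,p')\le\kappa_2',\quad\bar b\le\kappa_2'+\nu_2'.
\]
If the ends of $x_{\tau-1}$ are $(p,\bar p,\kappa,c)$ and $(p',\bar p',\kappa',c')$, then stage $\tau$ requires
\begin{equation}\label{start}
z_\tau^0=\big(\bar p,\ (-\xi_\tau,\xi_\tau^2),\ (-\kappa_1',\kappa_2'),\ b(p,p')\big),
\end{equation}
and that $z_\tau^k$ have $p=0$. Stage $T$ requires, in addition to \eqref{split}, that the ends of $x_T$ lie in $R_2$. All constraints have the form \eqref{lin}, with the sizes stated in Theorem \ref{thm:low}(a).

\begin{proof}[Proof of Theorem \ref{thm:low}]
With probability at least $1-2hke^{-N/k}$, the sample of each splitting stage contains all $k$ outcomes. We work on this event, and put $S=\{\xi_\tau^1,\ldots,\xi_\tau^N\}\setminus\{0\}$.

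\emph{The second half.} Suppose that in \eqref{start} we have $\kappa'=(j,j^2)$ with $j\in[L]$, and $\bar b:=b(p,p')\in[0,1]$. By Lemma \ref{lem:walk}, $\hat Q_\tau(x_{\tau-1},\xi)$ is finite if and only if some $R_2$-walk of length $L$ leads from the point \eqref{start} to a point with $p=0$. After $r$ steps the two counters equal $(r-\xi,(r-\xi)^2)$ and $(r-j,(r-j)^2)$, which respect the bounds of $\Z$. Such walks therefore correspond to ladders starting at $\bar p$ with
\[
b_r\le(r-\xi)^2,\qquad\bar b\le(r-\xi)^2+(r-j)^2,\qquad r\in[L].
\]
The left sides lie in $[0,1]$ and the right sides are nonnegative integers. So $\hat Q_\tau(x_{\tau-1},\xi)$ is finite if and only if both of the following hold:
\begin{enumerate}
\item[(F1)] some ladder starts at $\bar p$ and, if $\xi\ne0$, has $b_\xi=0$;
\item[(F2)] $\bar b=0$ if $\xi=j$.
\end{enumerate}

\emph{The first half.} The value $\hat V_\tau(x_{\tau-1})$ depends only on the ends of $x_{\tau-1}$. Let $R$ be the set of pairs in $R_1$ for which it is finite. Call a walk of length $L$ \emph{complete} if its first and last points satisfy the constraints of stage $1$. Complete $R_1$-walks correspond one-to-one to ladders, through
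\[
z_j=\Big(p_j,\ p_0,\ (j,j^2),\ \sum_{r>j}a_r\Big).
\]
Such a walk is an $R$-walk exactly when $b_j=0$ for all $j\in S$. Indeed, this condition is equivalent to (F2) for all steps and all sampled outcomes, and the ladder itself then verifies (F1).

By Lemma \ref{lem:walk}, the feasible first-stage decisions of the SAA problem are the lists $(z_0,z_{L/k},\ldots,z_L)$ taken from complete $R$-walks, and their cost is $\sum_ja_j/L$. By Lemma \ref{lem:lad}(ii), the only cheapest complete $R$-walk is the walk $z^S$ corresponding to $p^S$. So every SAA policy takes $x_1$ from $z^S$.

We show by induction that, for $t\le h$, the list $x_t$ consists of points of $z^S$ whose indices are spaced by $k^{h-t}$. For $t\ge2$, the ends of $x_t$ are two points of $z^S$ whose indices differ by $k^{h-t+1}$. By Lemma \ref{lem:walk}, $x_t$ is taken at equal spacing from an $R$-walk of that length joining them. Inserting this walk in $z^S$, in place of the corresponding segment, gives a complete $R$-walk with the same first point, and hence the same cost. By uniqueness it equals $z^S$, which completes the induction. Consequently, on every path the ends of $x_{\tau-1}$ are $(z_{j-1}^S,z_j^S)$ for some $j\in[L]$.

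\emph{The new outcome.} The policy thus enters stage $\tau$ with $\bar p=p_0^S$ and $\bar b=b_j^S$. If $\xi_\tau\in S\cup\{0\}$, then (F1) and (F2) hold. Otherwise (F1) fails, because by Lemma \ref{lem:lad}(i) the only candidate is $p^S$, and $b_{\xi_\tau}^S\ge1/2$ by \eqref{ab}. The policy never stops at a splitting stage, since every outcome of such a stage was sampled. This proves \eqref{mass}.

The true functions $Q_t$ and $V_t$ have the same domains as the SAA functions of a sample containing every outcome of positive probability. The argument above shows that this SAA problem is feasible, so $F^*<+\infty$. It also shows that $Q_\tau=\hat Q_\tau$ on our event, both functions taking only the values $0$ and $+\infty$. Part (a) is proved.

For part (b), keep stages $1,\ldots,h+1$ and end with the single stage $f_\tau(x,y,\xi):=Q_\tau(x,\xi)$, where $Q_\tau$ is the function of part (a). This function is convex and lsc, and its domain is described by (F1) and (F2). The analysis of the first half and of the new outcome is unchanged. The policy now stops exactly when $f_\tau(x_{\tau-1},\cdot,\xi_\tau)\equiv+\infty$.
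\end{proof}

\end{document}
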